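# Short Proofs of Correctness and Scalability for Optimistic Distributed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan, Gonzalez, Jegelka, Broderick and Jordan proved two theorems about optimistic concurrency control in unsupervised learning. Their distributed DP-means, online facility location and BP-means algorithms are serializable. On well-separated iid clusters, the expected number of points that DP-means validates serially is at most the epoch size plus the expected number of clusters. We give shorter proofs of both theorems. Serializability follows for all three algorithms from a single argument about scanning a growing list. The scalability bound follows by exchanging two data points. The same exchange proves a sharp bound for all three algorithms without any separation assumption.

---

Many unsupervised learning algorithms build a model one point at a time, adding a cluster or feature whenever the current model explains a point poorly. If such an algorithm is distributed, several workers may try to fill the same gap. Pan et al. [1] resolve this with **optimistic concurrency control** (OCC) [2]: workers consult an old copy of the model, and a master checks their proposed additions in sequence.

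Their analysis has two parts. **Serializability** says that the result is one the serial algorithm could have produced. It is proved in [1] by a case analysis for DP-means, an analogy for BP-means, and a separate probabilistic induction for online facility location (OFL). **Scalability** says that the master has little to do. Its proof splits each cluster's contribution by epoch and multiplicity, evaluates a binomial mean and a geometric series, and estimates the result with a lemma derived from Bernoulli's inequality.

In this paper we derive both theorems from the fact that a point explained by the model stays explained as the model grows. We assume no result from [1] or elsewhere. Our contributions are:

1. One proof of serializability for all three algorithms.
2. A proof of the scalability theorem from one inclusion of events and one symmetry.
3. An extension of that proof to all three algorithms on arbitrary exchangeable data, which establishes a bound observed experimentally in [1].

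## 1 The Optimistic Model

We consider one **pass** over data $x_1,\dots,x_N$. The global state is a list $\mathcal C$ of centers or features, which changes during the pass only by appending entries.

Point $i$ has a threshold $\tau_i$ and a **record**, which holds a tentative assignment and its error. The initial record is fixed at the start of the pass. To **scan** a list is to read its entries from left to right, updating the record at each one. An update uses only $x_i$, the record and the entry being read, and it never increases the error.

We say that $\mathcal C$ **covers** point $i$ if the error after scanning $\mathcal C$ is at most $\tau_i$. Since the error never increases,

$$
\text{a point covered by }\mathcal C\text{ is covered by every list that begins with }\mathcal C. \tag{1}
$$

A **serial pass** takes the points in turn. Each point scans the current list and then **finishes**. If covered, it keeps its tentative assignment. Otherwise it appends a new entry, determined by the point and its record, and uses that entry in its assignment.

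### 1.1 The OCC Pattern as an Interrupted Scan

With $P$ workers taking $b$ points each, an **epoch** contains $m=Pb$ points. As in [1], the division into $N/m$ epochs is fixed in advance. We number the points so that epoch $t$ contains the indices $(t-1)m+1,\dots,tm$. The list at the start of an epoch is its **snapshot**.

> **One distributed epoch**
>
> *Workers, in parallel.* Scan the snapshot for each point. If the point is covered, finish it. Otherwise **send** it to the master.
>
> *Master, for each sent point in turn.* Continue the point's scan along the entries appended so far in this epoch, then finish it.

A sent point is **accepted** if it appends an entry and **rejected** otherwise. The order in which the master takes the points is the **validation order**. Any validation order fixed in advance becomes index order after renumbering within epochs.

## 2 Three Unsupervised Learning Algorithms

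We now check that the algorithms of [1] have this form. Each has a parameter $\lambda>0$. Appendix A records a few necessary corrections to the printed pseudocode.

### 2.1 DP-Means

In DP-means [3], the record holds the nearest center read so far, with ties going to the earliest. The error is the distance to that center, initially $\infty$. The threshold is $\lambda$, and an uncovered point appends itself.

The validator of [1] compares a sent point only with the centers accepted in the current epoch. This has the same outcome as continuing the scan, because no center in the snapshot is within $\lambda$ of a sent point.

### 2.2 Facility Location

Serial OFL [4], in the form used in [1], opens a facility at a point with probability $\min\{d^2,\lambda^2\}/\lambda^2$, where $d$ is the distance to the nearest open facility. This is a DP-means pass with the thresholds

$$
\tau_i=\lambda\sqrt{U_i},
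$$

where the $U_i$ are uniform on $(0,1)$ and independent of each other and of the data.

The same thresholds give distributed OFL. Let $\delta$ be the distance from $x_i$ to the snapshot, capped at $\lambda$. Let $d^*$ be its distance to the facilities accepted earlier in the epoch. In Section 1.1, the point is sent if $U_i<\delta^2/\lambda^2$, and then accepted if $U_i<d^{*2}/\lambda^2$.

Every test compares a single $U_j$ with a number determined by the data and earlier outcomes. Given these, $U_i$ is therefore uniform on $(0,1)$ at the worker's test and on $(0,\delta^2/\lambda^2)$ at the master's. The two tests succeed with conditional probabilities $\delta^2/\lambda^2$ and $\min\{d^{*2},\delta^2\}/\delta^2$, which are the two coin flips of distributed OFL.

### 2.3 BP-Means

In BP-means [5], the entries are features $f_k$. The record holds bits $z_{ik}$ and the residual $r=x_i-\sum_k z_{ik}f_k$, and the error is $\|r\|$. Bits for features created during the pass start at zero, so those features have no effect until the scan reaches them.

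On reading $f_k$, the scan resets $z_{ik}$ to minimize $\|r\|$. This cannot increase the error, since the old bit is one of the choices. The threshold is $\lambda$, and an uncovered point appends $r$ and sets the corresponding bit to one. In [1] a worker sends $r$, and the validator makes these same updates along the newly accepted features. Thus it continues the scan.

## 3 Correctness and Scalability

Our first statement is Theorem 3.1 of [1], with the meaning of serial equivalence written out.

**Theorem 3.1 (Serializability).** *Consider DP-means, OFL or BP-means, with any data, thresholds and starting state.*

*(a) For every validation order, a distributed pass produces the same list and assignments as a serial pass over some ordering of the points.*

*(b) If validation is in index order, the list after epoch $t$ equals the list produced serially from $x_1,\dots,x_{tm}$ in that order. In particular, distributed and serial OFL return facilities with the same distribution.*

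The proof is in Appendix B. Between passes, DP-means and BP-means re-estimate their parameters by the same rule in the serial and distributed versions. Part (a) therefore applies pass by pass to a whole run. For OFL, part (b) supplies a serial order that does not depend on the coins, so guarantees for the facilities of serial OFL carry over unchanged.

**Scalability.** As in [1], let $M_N$ and $k_N$ be the numbers of points sent and accepted in the first pass, which starts from the empty list. The next statement is Theorem 3.3 of [1], with the bound lowered by one.

**Theorem 3.2 (DP-Means Scalability).** *Let $x_1,\dots,x_N$ be iid and form a random number $K_N$ of clusters, with distances at most $\lambda$ within clusters and greater than $\lambda$ between clusters. Then, for every validation order, distributed DP-means satisfies*

$$
\mathbf E[M_N]\le Pb-1+\mathbf E[K_N].
$$

The proof (Appendix C) is independent of Theorem 3.1. A worker's snapshot misses at most $m-1$ earlier points. Consequently, a point is no more likely to be sent than the point $m-1$ places before it was to start a cluster.

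Combined with Theorem 3.1(b), this reasoning needs no clusters. Recall that data are *exchangeable* if permuting them preserves their joint distribution. Examples are iid samples and any fixed data set in uniformly random order.

**Theorem 3.3 (Scalability without Separation).** *For exchangeable data and validation in index order, distributed DP-means, OFL and BP-means each satisfy*

$$
\mathbf E[M_N-k_N]\le Pb-1.
$$

The proof is in Appendix C.1.

## 4 Evaluation of the Bounds

The simulations in [1, Section 4.1] found an average of at most $Pb$ rejections for all three algorithms, even without separation. Theorem 3.3 proves this bound in expectation. We add two exact examples.

**Sharpness.** Let every point equal one vector of norm greater than $\lambda$. Each algorithm sends the whole first epoch, accepts one point, and sends nothing afterwards. Theorems 3.2 and 3.3 both hold with equality.

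**Adversarial order.** On the real line, let epoch $t$ consist of $m$ copies of $2\lambda t$. DP-means sends all $N$ points and accepts $N/m$. Some assumption on the order of the data is therefore necessary.

## 5 Related work

The algorithms and the two original theorems are due to Pan et al. [1]. We retain their two serial orderings, and their observation that a separated cluster sends nothing after the epoch in which it first appears. We replace their separate serializability arguments and their cluster-by-cluster calculation. Our comparison is with the proofs in the arXiv version of [1], and we know of no shorter published ones. Pan's thesis [6] develops the approach further; we have not examined its proofs.

Realizing coin flips by uniform thresholds is a standard coupling. Fixing randomness in advance so that a parallel run reproduces a serial one is also the approach of Blelloch, Fineman and Shun [7] to greedy independent sets, and of Pan et al. [8] to correlation clustering. Moustafa [9] reproduces a prescribed serial order for a different clustering algorithm, whose centers move during a batch.

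Exchanging a sampled point with an unseen one is a classical device. It underlies Good's estimate of unseen mass [10], backwards analysis [11], and the sampling lemma of Gärtner and Welzl [12]. Blelloch et al. [13] use backwards analysis to bound the extra work caused by batching randomized incremental algorithms. The principle that delay has only an additive cost on stochastic input is known in online learning; see Mesterharm [14] and Joulani, György and Szepesvári [15]. Appendix C applies these ideas to the master's workload.

## 6 Discussion

The analysis uses two properties of a scan: it can be resumed, and its error never increases. Any other algorithm of the form in Section 1 is serializable by the same proof.

Our scalability bounds, like the original one, concern expectations in the first pass. A later pass starts from a state that depends on the order of the data, so the exchange argument does not apply to it as written. Theorem 3.3 also leaves out validation orders chosen after inspecting the data.

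## Appendix A. Conventions for the pseudocode

We follow the listings of [1], with three corrections needed for the serial and distributed versions to agree.

1. **Ties.** Both versions break ties in the same way. In particular, a center at distance exactly $\lambda$ covers a point. The printed DP-means validator uses a strict inequality there.
2. **BP-means.** Both versions start from the same state, although the listings initialize them differently. The parallel version calls `BPValidate` where its listing says `DPValidate`.
3. **OFL.** The distance passed to the validator is capped at $\lambda$. The listing omits the cap, and serializability is false without it. For example, take $\lambda=1$, snapshot $(0)$, and new points $10$ and $12$. Serial OFL opens both in either order. The uncapped validator accepts $12$ after $10$ with probability only $4/144$.

## Appendix B. Proof of serializability (Theorem 3.1)

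By induction on epochs, it suffices to treat one epoch with snapshot $\mathcal S$. Starting from $\mathcal S$, process its points serially in any order that keeps the sent points in validation order.

An unsent point is covered by $\mathcal S$, so by (1) it appends nothing, wherever it stands. Inductively, each sent point therefore finds $\mathcal S$ followed by the entries the master accepted before it. This is exactly the list that its worker and the master scan between them. The point thus receives the same assignment and appends the same entry, if any, in both executions. Hence the final lists agree.

Taking index order proves (b). For (a), put the unsent points first. They then scan exactly $\mathcal S$, so their assignments agree as well. ∎

## Appendix C. Proof of the scalability bound (Theorem 3.2)

At the end of an epoch, every point processed so far is within $\lambda$ of an accepted center. That center is a data point, so it belongs to the same cluster and covers the whole cluster.

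For $0\le i\le N-m$, the points $x_1,\dots,x_i$ lie in earlier epochs than $x_{i+m}$. Therefore

$$
\begin{aligned}
\mathbf P(x_{i+m}\text{ is sent})
&\le \mathbf P(x_{i+m}\text{ shares a cluster with none of }x_1,\dots,x_i)\\
&= \mathbf P(x_{i+1}\text{ shares a cluster with none of }x_1,\dots,x_i),
\end{aligned}
$$

where the equality follows by exchanging $x_{i+m}$ and $x_{i+1}$.

Sum over $i$. The right sides total at most $\mathbf E[K_N]$, because each cluster has just one first point. The left sides account for all points except $x_1,\dots,x_{m-1}$. Hence $\mathbf E[M_N]\le m-1+\mathbf E[K_N]$. ∎

### C.1 Removing separation (Theorem 3.3)

The pairs $y_i=(x_i,\tau_i)$ are exchangeable. Since the pass starts from the empty list, whether a given list covers point $i$ depends only on $y_i$. Let $\mathcal C_i$ be the list produced serially from $y_1,\dots,y_i$.

For $0\le i\le N-m$, Theorem 3.1(b) shows that the snapshot seen by point $i+m$ begins with $\mathcal C_i$. By (1), and then by exchanging $y_{i+m}$ and $y_{i+1}$,

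$$
\begin{aligned}
\mathbf P(x_{i+m}\text{ is sent})
&\le \mathbf P(\mathcal C_i\text{ does not cover point }i+m)\\
&= \mathbf P(\mathcal C_i\text{ does not cover point }i+1).
\end{aligned}
$$

The last event says that the serial pass appends an entry at step $i+1$. Summing over $i$ gives $\mathbf E[M_N]\le m-1+\mathbf E|\mathcal C_N|$, and $|\mathcal C_N|=k_N$ by Theorem 3.1(b). ∎
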